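# HIGH BREAKDOWN ESTIMATION AT ELLIPTIC MODELS WITHOUT UNIMODALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The consistency theory of the minimum volume ellipsoid and of S-estimators assumes that the elliptic model is unimodal, or else assumes that the population problem has the right solution. We show that a loss function gives Fisher consistent location and shape at all elliptic models, for all tuning constants, if and only if it is subharmonic. Bounded losses of this kind exist exactly in dimension $p\ge3$. For $p\ge2$ and any fixed tuning, every S-estimator with a finite rejection point fails at some elliptic density. In every dimension $p\ge2$ we construct an S-estimator with the highest possible breakdown point that is strongly consistent, continuous and asymptotically normal at every elliptic distribution without an atom at its center. At these models its population estimating equations have a single root. It can be used to cross-check the classical estimator with no further assumption on the radial distribution.

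*Key words and phrases:* Breakdown point, cross-checking, elliptic distribution, Fisher consistency, minimum volume ellipsoid, S-estimator, subharmonic function.

## 1. Introduction

Elliptic distributions are the usual models for robust multivariate analysis, because they give a meaning to center and shape while leaving the radial distribution free. The best known high breakdown point estimators of these parameters solve nonconvex minimization problems. They include the minimum volume ellipsoid (MVE) of Rousseeuw (1985) and the S-estimators studied by Davies (1987) and Lopuhaä (1989). Symmetry makes the true center and shape a stationary point of such a problem, but it need not make them the minimizer. For example, half of a ball fits in an ellipsoid smaller than the ball, so the MVE gives the wrong answer for the uniform distribution on a thin spherical shell.

The standard remedy is to assume that the density decreases away from its center. This is done by Davies (1987, 1992), by Butler, Davies and Jhun (1993) and by Kent and Tyler (1996). Tatsuoka and Tyler (2000) relaxed the elliptic symmetry but kept a form of unimodality. He and Wang (1996) allowed nonmonotone densities. They obtained consistency and continuity of the MVE under their Conditions B and C, the first of which states that the true parameter is the unique solution of the population problem.

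On the line, Freedman and Diaconis (1982) showed that nonconvex losses can be inconsistent at symmetric multimodal densities; see also Mizera (1994). The uniquely defined M-estimators of Maronna (1976) and Kent and Tyler (1991) avoid the difficulty, but their breakdown points are at best of order $1/p$. Equivariant functionals given by a formula, such as that of Stahel and Donoho (see Maronna and Yohai (1995)), are Fisher consistent by symmetry. Our concern is with high breakdown estimators defined by minimization.

In Section 2 we move the assumption from the unknown density to the loss function, which the statistician chooses. A loss is Fisher consistent at all elliptic models and for all tuning constants exactly when it is subharmonic. On the line this means convex. In dimension three or more a subharmonic loss can be bounded, so that the Freedman–Diaconis phenomenon can be excluded without giving up a high breakdown point.

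We also give exact conditions at a single tuning constant, for location and for shape separately. For $p\ge2$ they rule out the MVE, the biweight and every other loss that is eventually constant. For each $p\ge2$ we then exhibit a smooth S-estimator with maximal breakdown point that is consistent, continuous and asymptotically normal at every elliptic model with no atom at its center. No density, moment or unimodality is required.

Section 3 uses this estimator in the cross-checking scheme of He and Wang (1996). All proofs are in the Appendix.

## 2. Consistency and Continuity Without Unimodality

Scatter matrices are symmetric and positive definite, $|C|$ is the determinant and $\|x\|$ is the Euclidean norm. Write
$$D(x;t,C)=\|C^{-1/2}(x-t)\|,\qquad \mathcal E(t,C)=\{x:D(x;t,C)\le1\}.$$
We call $F$ *elliptic* with parameters $(\mu,\Sigma)$ if it is the law of $\mu+R\Sigma^{1/2}U$, where $U$ is uniform on the unit sphere of $\mathbb R^p$ and $R>0$ is independent of $U$. The law of $R$ is otherwise arbitrary, and $\Sigma$ is determined up to a factor. If $F$ has a density, it has the form $|\Sigma|^{-1/2}g(D^2(x;\mu,\Sigma))$.

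A *loss* is a nonconstant, nondecreasing, left continuous function $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=\rho(0+)=0$. Put $L_F(t,C)=E_F\,\rho(D(X;t,C))$. The *S-problem* at level $b$, where $0<b<\sup\rho$, is to
$$\text{minimize } |C|\quad\text{subject to}\quad L_F(t,C)\le b.\tag{2.1}$$
An S-estimator solves (2.1) at the empirical distribution. The MVE is the case $\rho=1_{(1,\infty)}$, $b=1/2$.

We say that (2.1) is *Fisher consistent* at $F$ if it has a solution of the form $(\mu,a\Sigma)$. This weak definition strengthens our negative results. Uniqueness is proved separately in Theorem 2.4.

**Condition S (subharmonicity).** *$\rho(r)=\int_0^r\psi(u)\,du$, where $r^{p-1}\psi(r)$ is nondecreasing on $(0,\infty)$.*

The Laplacian of $\rho(\|x\|)$ is $\Delta\rho=r^{1-p}(r^{p-1}\psi)'$, so Condition S says that $\rho(\|x\|)$ is subharmonic on $\mathbb R^p$.

**Theorem 2.1.** *For $p\ge1$ and any loss $\rho$, the following are equivalent.*

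(1) *Condition* S *holds.*

(2) *For every elliptic $F$ and every $a>0$, we have $L_F(t,C)\ge L_F(\mu,a\Sigma)$ whenever $|C|=|a\Sigma|$.*

(3) *Problem* (2.1) *is Fisher consistent at every level and every elliptic density with bounded support.*

*Bounded losses with these properties exist if and only if $p\ge3$.*

Property (2) is Fisher consistency of the M-functional with an arbitrary auxiliary scale. It therefore covers the second step of an MM-estimator (see Tatsuoka and Tyler (2000)).

For $p\ge3$, the largest subharmonic loss below that of the MVE is $1-\min(1,r^{2-p})$. Now $\min(1,D^{2-p})$ is the probability that a Brownian motion with covariance $C$, started at $x$, ever reaches $\mathcal E(t,C)$. Thus the MVE becomes Fisher consistent at all elliptic models if a point outside the ellipsoid is counted with this probability instead of zero. Smooth examples are
$$\rho(r)=1-(1+r^2)^{-\nu},\qquad 0<\nu\le p/2-1.\tag{2.2}$$
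For these, $r^{p-1}\psi(r)=2\nu r^p(1+r^2)^{-\nu-1}$ has a positive derivative on $(0,\infty)$.

For the MVE itself, unimodality cannot be weakened if all levels are to be allowed.

**Theorem 2.2.** *Let $\rho=1_{(1,\infty)}$ and let $F$ have an elliptic density. Then* (2.1) *is Fisher consistent at $F$ for every $b\in(0,1)$ if and only if $g$ agrees almost everywhere with a nonincreasing function.*

We next fix the level, as one does when the breakdown point is prescribed.

**Theorem 2.3.** *Let $\sup\rho=1$ and fix $b\in(0,1)$.*

(1) *Let $p\ge2$ and impose $t=\mu$. Then* (2.1) *is Fisher consistent at every elliptic density if and only if $\rho(r)=\int_0^r\psi$ with $r^{p+1}\psi(r)$ nondecreasing. If this fails, there is a smooth positive elliptic density at which* (2.1) *is not Fisher consistent and the S-estimator does not converge to any $(\mu,a\Sigma)$, whether or not $t=\mu$ is imposed.*

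(2) *Let $p\ge1$ and impose that $C$ be proportional to $\Sigma$. Suppose that $\rho(\|x\|)$ has a Lipschitz gradient and is twice continuously differentiable off finitely many spheres about the origin. Then* (2.1) *is Fisher consistent at every elliptic density if and only if, for some $\lambda\ge0$,*
$$\Delta\rho+\lambda(\rho-b)\ge0\quad\text{off those spheres.}\tag{2.3}$$

By part (1), $\psi$ cannot decay faster than $r^{-p-1}$. In particular, for $p\ge2$ no S-estimator with a finite rejection point is consistent at all elliptic densities.

For $p=1$ the restriction in part (2) is vacuous. There Andrews' loss $\{1-\cos\min(r,\pi)\}/2$ satisfies (2.3) with $\lambda=1$ for all $b\le1/2$. The biweight $1-(1-r^2)_+^3$ fails at $b=1/2$, because $\rho''<0$ where $\rho=1/2$.

The extra term in (2.3) also leaves room for bounded losses in the plane. For $0<\varepsilon<1<T$, let
$$\rho(r)=\frac{\log(1+r^2/\varepsilon)+\log(1+r^2)-2\log(1+r^2/T)}{\log(T^2/\varepsilon)}.\tag{2.4}$$

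We now turn to uniqueness. With $D=D(X;t,C)$ and $V=C^{-1/2}(X-t)/D$, the estimating equations of (2.1) are
$$E\,\psi(D)V=0,\qquad E\,D\psi(D)(VV'-I/p)=0,\qquad E\,\rho(D)=b.\tag{2.5}$$

**Theorem 2.4.** *Let $0<b<1$, and assume one of the following.*

(a) *$p\ge3$, $\sup\rho=1$, $\psi=\rho'$ is continuous on $[0,\infty)$, and $r^{p-1}\psi(r)$ is strictly increasing.*

(b) *$p=2$ and $\rho$ is given by* (2.4), *with $T$ large enough depending only on $b$, and $\varepsilon$ small enough depending only on $b$ and $T$.*

*Then at every elliptic $F$ the equations* (2.5) *have exactly one solution. It has the form $(\mu,a\Sigma)$ and is the unique solution of* (2.1). *In case* (a), *the first two equations alone imply that $t=\mu$ and that $C$ is proportional to $\Sigma$.*

Continuity is measured in the affine invariant metric used by Davies (1992) and He and Wang (1996). Here $d(F,G)$ is the infimum of all $\eta>0$ such that
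$$F(\mathcal E(t,C))\le G(\mathcal E(t,(1+\eta)C))+\eta\quad\text{for all }(t,C),$$
and the same holds with $F$ and $G$ exchanged.

For the rest of this section and in Section 3, take $\rho$ from (2.2) if $p\ge3$, and from Theorem 2.4(b) with $b=1/2$ if $p=2$. For $n\ge p+1$, let $T_n=(t_n,C_n)$ be a measurable choice of the S-estimator at level
$$b_n=\frac{[(n-p-1)/2]+1/2}{n}.$$
For elliptic $F$, let $T(F)=(\mu,C_F)$ be the solution of (2.1) at level $1/2$.

**Theorem 2.5.** *Let $p\ge2$. At every sample in general position, $T_n$ exists and has replacement breakdown point $[(n-p+1)/2]/n$. For independent observations from any elliptic $F$, the following hold.*

(1) *If $d(G_n,F)\to0$ and $\beta_n\to1/2$, then* (2.1) *at $G_n$ and level $\beta_n$ has solutions for large $n$, and all of them converge to $T(F)$. In particular, $T_n\to T(F)$ almost surely.*

(2) *$\sqrt n\,(T_n-T(F))$ has a centered normal limit.*

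(3) *Let $K>|C_F|$. With probability one, for all large $n$, $T_n$ is the only solution of the sample equations* (2.5) *at level $b_n$ with $|C|\le K$.*

This breakdown point is the largest possible for an affine equivariant scatter estimator (Davies (1987)). Part (3) bears on the objection of Hawkins and Olive (2002) that computed high breakdown estimates need not share the properties of the global minimizer. At an elliptic model, any algorithm that returns a root with bounded determinant eventually returns the global minimizer.

## 3. Using the S-Estimator for Cross-Checking

He and Wang (1996) keep an efficient estimator when it lies close to a high breakdown one, and use the latter otherwise. A related constrained version was proposed by Maronna and Yohai (2015). The argument for efficiency needs both estimators to be consistent. By Theorem 2.3, this can fail at an elliptic density when the check is the MVE or the biweight S-estimator. With $T_n$ as the check, the difficulty disappears.

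Let $\bar X$ be the sample mean, and let $S_n^*$ be the sample covariance matrix rescaled to have determinant $|C_n|$. The rescaling is needed because the consistency factors depend on the unknown radial law. Define
$$Q_n=D(\bar X;t_n,C_n)+\max_i\big|\log\lambda_i(C_n^{-1}S_n^*)\big|,$$
where the $\lambda_i$ are eigenvalues, and put $Q_n=\infty$ if the sample covariance matrix is singular. We use relative eigenvalues because ratios of the extreme eigenvalues of the two matrices are not affine invariant.

Choose cut-off values $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$. Set $T_n^*=(\bar X,S_n^*)$ if $Q_n\le\delta_n$, and $T_n^*=T_n$ otherwise.

**Theorem 3.1.** *For $p\ge2$, the estimator $T_n^*$ has the following properties.*

(1) *It is affine equivariant wherever $T_n$ is, in particular wherever the sample problem* (2.1) *has a unique solution.*

(2) *Its breakdown point at samples in general position is $[(n-p+1)/2]/n$.*

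(3) *It converges almost surely to $T(F)$ at every elliptic $F$.*

(4) *It equals $(\bar X,S_n^*)$ with probability tending to one at every elliptic $F$ with finite fourth moments.*

In particular, $T_n^*$ is fully efficient for location and shape at the normal model.

## 4. Concluding Remarks

Theorems 2.1 and 2.2 describe two ways of obtaining Fisher consistency at all levels. For the MVE, the density must be unimodal. If the radial distribution is left free, the loss must be subharmonic. The two are linked by the fact that every $(p-2)$-dimensional marginal of a spherical distribution is unimodal; see Eaton (1981) on such marginals. The threshold $p\ge3$ has the same source as in the Stein effect, namely the transience of Brownian motion (Brown (1971), Stein (1981)).

Some questions remain. At a single level we have exact conditions for location and shape separately, but not for the joint problem. Uniqueness of the root concerns the model, and contaminated data can produce other roots, so the global minimum is still needed for the breakdown point. Finally, we have not compared the finite sample performance of these losses with that of the biweight.

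## Appendix: Proofs

By equivariance we take $\mu=0$ and $\Sigma=I$. Write $A=C^{-1/2}$ and $\tau=At$, so that $D=\|RAU-\tau\|$.

Let $k(r)$ equal $r$ if $p=1$, $\log r$ if $p=2$, and $-r^{2-p}/(p-2)$ if $p\ge3$. Since $k'(r)=r^{1-p}$, Condition S says that $\rho=h\circ k$ on $(0,\infty)$ with $h$ convex.

Two remarks are used repeatedly. First, if a monotone function $h$ on an open interval is not convex, then $\int h\chi''<0$ for some smooth compactly supported $\chi\ge0$. Second, no pair $(0,aI)$ solves (2.1) if
$$L_F(t,C)<b<L_F(0,I)\quad\text{for some }(t,C)\text{ with }|C|=1,\tag{A.1}$$
because $(0,aI)$ is then feasible only for $a>1$.

**Lemma A.1.** *Let $p\ge3$, $r,u>0$ and $\phi_u(v)=\min\{1,(u/v)^{p-2}\}$. Let $\Pi$ be a uniformly distributed $(p-2)\times p$ matrix with orthonormal rows. In $\mathbb R^{p-2}$, let $B_u$ be the centered ball of radius $u$ and let $\mathcal K=\{r\Pi Ax:\|x\|\le1\}$. Then*
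$$E\,\phi_u(\|rAU-s\tau\|)=E\,v(s),\qquad v(s)=\frac{\mathrm{vol}\{\mathcal K\cap(B_u+s\Pi\tau)\}}{\mathrm{vol}\,\mathcal K}.$$
*For each $\Pi$, the function $v$ is even and log-concave, hence nonincreasing on $[0,\infty)$.*

**Proof.** Any $p-2$ orthonormal coordinates of $U$ are uniform in the unit ball of $\mathbb R^{p-2}$, a fact due to Archimedes when $p=3$. Hence $P(\|\Pi y\|\le u)=\phi_u(\|y\|)$ for fixed $y$. For the same reason, $r\Pi AU$ is uniform on $\mathcal K$ for fixed $\Pi$. Both expectations therefore equal $P(\|\Pi(rAU-s\tau)\|\le u)$. The function $v$ is even by symmetry. It is log-concave because convolutions of log-concave functions are log-concave (Prékopa (1973)). ∎

The next lemma combines two classical facts: Newton's theorem on the potential of an ellipsoidal shell, and the minimal capacity of the ball for a given volume (see Pólya and Szegő (1951)). We include a proof.

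**Lemma A.2.** *If $|A|=1$, then $E\,k(\|rAU-\tau\|)\ge k(r)$ for all $r>0$ and all $\tau$.*

**Proof.** For $p=1$ this is the triangle inequality.

For $p=2$, take $A=\mathrm{diag}(\alpha,1/\alpha)$ and regard $U$ as a complex number $z$ of modulus one. Then $\|rAU-\tau\|$ is the modulus of $rc_+z^2-\tau z+rc_-$, where $c_\pm=(\alpha\pm1/\alpha)/2$. By Jensen's formula, the mean of its logarithm is at least $\log(rc_+)\ge\log r$.

For $p\ge3$, compare $s=1$ with $s=0$ in Lemma A.1, divide by $u^{p-2}$ and let $u\downarrow0$. This gives the first inequality in
$$E\|rAU-\tau\|^{2-p}\le E\|rAU\|^{2-p}\le\big(E\|rAU\|^{-p}\big)^{(p-2)/p}=r^{2-p}.$$
The second is Hölder's inequality. The equality holds because, in polar coordinates, $E\|AU\|^{-p}$ is the volume of $\{x:\|Ax\|\le1\}$ divided by that of the unit ball. Thus
$$E\|AU\|^{-p}=1\quad\text{when }|A|=1,\tag{A.2}$$
in any dimension. ∎

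**Proof of Theorem 2.1.** (1)⇒(2). Absorbing $a$ into $R$, assume $a=1$ and $|C|=1$. Since $h$ is convex and nondecreasing, Jensen's inequality and Lemma A.2 give
$$E\,\rho(\|rAU-\tau\|)\ge h\big(E\,k(\|rAU-\tau\|)\big)\ge\rho(r).$$
Now integrate over the law of $R$.

(2)⇒(3). The function $a\mapsto L_F(0,aI)$ is continuous and nonincreasing, with limits $\sup\rho$ and $0$. Let $a_0$ be the smallest $a$ at which it is at most $b$. By (2), no pair with $|C|<a_0^p$ is feasible. So $(0,a_0I)$ solves (2.1).

(3)⇒(1). If $h$ is not convex, choose $\chi$ with $\int h\chi''<0$, normalized so that $f(x)=\chi(k(\|x\|))$ is a density. The function $L_F(t,I)=\int\rho(\|x\|)f(x+t)\,dx$ is smooth and even in $t$. Its Laplacian at $0$ is $\int\rho(\|x\|)\Delta f(x)\,dx$, which is a positive multiple of $\int h\chi''$. Hence $L_F(t,I)<L_F(0,I)$ for some $t$, and (A.1) holds at any level between these two values.

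Finally, Condition S gives $\psi(r)\ge cr^{1-p}$ for large $r$ and some $c>0$, so $\rho$ is unbounded if $p\le2$. For $p\ge3$, the loss (2.2) is bounded. ∎

**Proof of Theorem 2.2.** If $g$ is nonincreasing, a centered ball has the largest probability among sets of its volume. This gives Fisher consistency.

Conversely, assume Fisher consistency at all levels. No ball can be more probable than the centered ball of the same radius, for otherwise we could take $1-b$ between the two probabilities.

Let $\zeta\ge0$ be smooth with compact support in $(0,\infty)$, and put $\chi(r)=\int_r^\infty u^{1-p}\zeta(u)\,du$. Then $\chi(\|x\|)$ is a positive mixture of indicators of centered balls, so $E\chi(\|X-t\|)$ is largest at $t=0$. Its Laplacian there is therefore at most zero, which means that $\int\zeta'(r)g(r^2)\,dr\ge0$. As $\zeta$ is arbitrary, $g(r^2)$ has a nonpositive distributional derivative. ∎

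**Proof of Theorem 2.3(1).** The stated condition says that $h_1(y)=\rho(y^{-1/p})$ is convex. If so, (A.2) and Jensen's inequality give $L_F(0,C)\ge L_F(0,aI)$ when $|C|=a^p$. Fisher consistency follows as in Theorem 2.1.

Otherwise choose $\chi$ with $\int h_1\chi''<0$ such that $\chi(\|x\|^{-p})$ is the density of a law $F_0$. Let
$$A_s=\mathrm{diag}(e^s,e^{-s},1,\dots,1),\qquad Z_s=\|A_s^{-1}U\|^{-p}.$$
Then $EZ_s=1$ by (A.2), and $Z_s=1+ps(U_1^2-U_2^2)+O(s^2)$. Hence, for some $c>0$,
$$E\chi(yZ_s)-\chi(y)=cs^2y^2\chi''(y)+O(|s|^3)$$
uniformly in $y$. For small $s$ the left side vanishes outside a fixed compact subset of $(0,\infty)$. Under $y=\|x\|^{-p}$, Lebesgue measure becomes a multiple of $y^{-2}dy$. Therefore
$$L_{F_0}(0,A_s^{-2})-L_{F_0}(0,I)=c's^2\int h_1\chi''+O(|s|^3),\qquad c'>0.$$
Fix a small $s\ne0$ and put $C=A_s^{-2}$, so that $l_1=L_{F_0}(0,C)<l_2=L_{F_0}(0,I)$.

To reach the level $b$, let $w=\min(b,1-b)/2$ and $w'=b-w(l_1+l_2)/2$. Then $0<w'<1-w$. Put
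$$F=wF_0+w'N(0,\sigma^2I)+(1-w-w')N(0,\sigma^{-2}I).$$
As $\sigma\to\infty$, we have $L_F(0,C)\to wl_1+w'<b$ and $L_F(0,I)\to wl_2+w'>b$. So (A.1) holds with $t=0$ for large $\sigma$.

For the last assertion, note that
$$1-\rho(D(x;t,C))=\int1\{x\in\mathcal E(t,u^2C)\}\,d\rho(u).\tag{A.3}$$
Ellipsoids form a Glivenko–Cantelli class, so the empirical version of $L_F$ converges uniformly, almost surely, to the continuous function $L_F$. A limit $(0,aI)$ of S-estimates would then satisfy $a\le1$ and $L_F(0,aI)\le b$. This contradicts (A.1). ∎

**Proof of Theorem 2.3(2).** *Necessity.* Let $R$ take at most two values, neither an exceptional radius, with $E\rho(R)=b$. If $E\Delta\rho(R)<0$, then $L_F(t,I)<b=L_F(0,I)$ for some $t$. Mixing in a little mass where $\rho>b$ and then smoothing gives an elliptic density satisfying (A.1). Hence $E\Delta\rho(R)\ge0$ for all such $R$.

It follows that $\Delta\rho\ge0$ where $\rho=b$, and that
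$$\frac{-\Delta\rho(r_2)}{\rho(r_2)-b}\le\frac{\Delta\rho(r_1)}{b-\rho(r_1)}\quad\text{whenever }\rho(r_1)<b<\rho(r_2).$$
Any $\lambda$ between the supremum of the left side and the infimum of the right side satisfies (2.3). It cannot be negative, since $\Delta\rho$ would then exceed a positive constant for large $r$ and $\rho$ would be unbounded.

*Sufficiency.* If $\lambda=0$, use Theorem 2.1(2). Let $\lambda>0$, and for a unit vector $e$ put $M_r(s)=E\rho(\|rU-se\|)-b$. As a radial function of $se$, this has a Lipschitz gradient and satisfies $\Delta M_r+\lambda M_r\ge0$ almost everywhere.

The function $j(s)=E\cos(\sqrt\lambda\,sU_1)$ solves $\Delta j+\lambda j=0$. Let $s_0$ be its first positive zero. On $(0,s_0)$,
$$\{s^{p-1}(M_r'j-M_rj')\}'=s^{p-1}j\,(\Delta M_r+\lambda M_r)\ge0,$$
and the expression in braces vanishes at $0$. So $M_r/j$ is nondecreasing, and
$$M_r(s)\ge j(s)\{\rho(r)-b\}\quad\text{for }s\le s_0.$$
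For $s>s_0$, monotonicity of $\rho$ gives $M_r(s)\ge M_{rs_0/s}(s_0)\ge0$.

Scale $F$ so that $L_F(0,I)=b$. Integrating the two bounds shows that $L_F(t,I)\ge b$ for all $t$.

Let $r_b$ be the first point where $\rho=b$. By (2.3), $\psi>0$ on $(0,r_b]$, so $\rho>b$ beyond $r_b$. If $(t,aI)$ were feasible with $a<1$, the event $0<D(X;t,aI)\le r_b$ would have positive probability. Then $L_F(t,I)<L_F(t,aI)\le b$, a contradiction. Thus $(0,I)$ is a solution. ∎

The next lemma is a standard compactness argument; compare Davies (1987).

**Lemma A.3.** *Let $p\ge2$, $F$ be elliptic, $\sup\rho=1$, $\beta<1$ and $K<\infty$. There are $\eta>0$ and a compact set of pairs $(t,C)$ that contains every pair with $|C|\le K$ and $L_G(t,C)\le\beta$, for every $G$ with $d(F,G)<\eta$.*

**Proof.** Choose $c$ with $\rho(c)>\beta$, and put $2\eta=1-\beta/\rho(c)$. Markov's inequality gives $G(\mathcal E(t,c^2C))\ge2\eta$, so $F(\mathcal E(t,2c^2C))\ge\eta$.

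Since $F$ gives no mass to hyperplanes, all sufficiently thin slabs have $F$-mass below $\eta$. The eigenvalues of $C$ are thus bounded below, and $|C|\le K$ bounds them above. The ellipsoid must also meet a fixed ball of $F$-mass above $1-\eta$, which bounds $t$. ∎

**Proof of Theorem 2.4.** In case (a), put $m(r)=r^{p-1}\psi(r)$. By Fubini's theorem,
$$1-\rho(r)=\int_r^\infty m(u)u^{1-p}\,du=\int\phi_u(r)\,\Lambda(du),\qquad \Lambda(du)=\frac{u^{2-p}\,dm(u)}{p-2}.\tag{A.4}$$
Here $\Lambda$ is a probability measure that charges every interval in $(0,\infty)$. The first equality also gives $r\psi(r)\le p-2$.

In both cases, then, $\psi$ and $r\psi$ are bounded, and $L_F$ may be differentiated under the expectation. By Lemma A.3, problem (2.1) has a solution. Any solution has $L_F=b$ and minimizes $L_F$ among pairs with its determinant, since otherwise a smaller determinant would be feasible. So it satisfies (2.5).

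The function $a\mapsto L_F(0,aI)$ is strictly decreasing. It therefore suffices to show that (2.5) forces $t=0$ and $C\propto I$. The first equation implies that $\ell(s)=L_F(st,C)$ has $\ell'(1)=0$. We show that $\ell'(1)>0$ if $t\ne0$.

*Location in case* (a). By (A.4) and Lemma A.1, $1-\ell(s)$ is the average of the nonincreasing functions $v(s)$ over $R$, $\Pi$ and $u\sim\Lambda$. Almost surely $\Pi\tau\ne0$. Let $\alpha$ be the longest semi-axis of $\mathcal K$, and consider the nonempty interval
$$\max(\alpha,\|\Pi\tau\|)<u<(\alpha^2+\|\Pi\tau\|^2)^{1/2}.$$
For such $u$ we have $v(0)=1$. The ball $B_u+\Pi\tau$ contains a neighborhood of the origin and misses an end of the longest axis of $\mathcal K$. Hence $0<v(1)<1$. By log-concavity,
$$\liminf_{s\downarrow1}\frac{v(1)-v(s)}{s-1}\ge-v(1)\log v(1)>0.$$
This occurs with positive probability, so Fatou's lemma gives $\ell'(1)>0$.

*Location in case* (b). Let $\delta=(1-b)/3$, so that $b<1-2\delta$. For fixed $T$, we have $\rho(1)\to1$ as $\varepsilon\to0$. Take $\varepsilon$ so small that $\rho(1)\ge1-\delta$. Suppose that $L_F(t,C)\le1-2\delta$, and write $Y=RAU$. By Markov's inequality, $P(\|Y-\tau\|\le1)\ge\delta$.

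Given $R$, the vector $Y$ lies on an ellipse, whose longest semi-axis we call $\alpha$. Its coordinate along that axis has the arcsine law on $[-\alpha,\alpha]$. There is $K=K(\delta)$ such that, for $\alpha>K$, this law gives mass at most $\delta/2$ to every interval of length 2. Hence $P(\alpha\le K,\ \|Y-\tau\|\le1)\ge\delta/2$, and so
$$P(\alpha\le K)\ge\delta/2,\qquad\|\tau\|\le K+1.\tag{A.5}$$

For $\eta>0$ define the smooth even function
$$\Gamma_\eta(s)=E\{\log(\eta+\|Y-s\tau\|^2)-\log(\eta+\|Y\|^2)\}.$$
Let $W$ have density $\eta/\{\pi(\eta+\|w\|^2)^2\}$ and let $\theta$ be uniform on the circle, all variables being independent. Jensen's formula gives the identities
$$\log(\eta+\|y\|^2)=2E\log\|y+W\|,\qquad\log\|y\|=E\log|\theta'y|+\log2,$$
$$E\log|zU_1-c|=\log(z/2)+\operatorname{arccosh}\max(1,|c|/z)\qquad(z>0).$$
Given $R$ and $\theta$, the variable $\theta'(Y+W)$ is distributed as the first coordinate of the spherical vector $Z=R\|A\theta\|U+W$. Applying the identities conditionally, we obtain for $s\ge0$
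$$\Gamma_\eta(s)=2E\operatorname{arccosh}\max\big(1,\ s|\theta'\tau|/\|Z\|\big).$$
The integrand is nondecreasing in $s$. Its derivative at $s=1$ is at least one on the event $\|Z\|<|\theta'\tau|$. By Fatou's lemma,
$$\Gamma_\eta'(1)\ge2P(\|Z\|<|\theta'\tau|)\ge0.$$

If $\eta=1$ and $\alpha\le K$, the conditional density of $Z$ is at least $\pi^{-1}\{1+(2K+1)^2\}^{-2}$ on the centered disc of radius $K+1$. With (A.5) this gives
$$\Gamma_1'(1)\ge\kappa\|\tau\|^2,\qquad\kappa=\tfrac12\delta\{1+(2K+1)^2\}^{-2}.$$
On the other hand, $\Gamma_T'(0)=0$ and $\Gamma_T''\le2\|\tau\|^2/T$. Take $T\ge8/\kappa$, a bound that depends only on $b$. Then, whenever $L_F(t,C)\le1-2\delta$,
$$\log(T^2/\varepsilon)\,\ell'(1)=\Gamma_\varepsilon'(1)+\Gamma_1'(1)-2\Gamma_T'(1)\ge\kappa\|\tau\|^2/2.\tag{A.6}$$

*Shape.* In both cases $r^{p+1}\psi(r)$ is strictly increasing. In case (b) this holds because, with $x=r^2$, it is a positive multiple of
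$$\frac{(T-\varepsilon)x^2}{(x+\varepsilon)(x+T)}+\frac{(T-1)x^2}{(x+1)(x+T)},$$
which has a positive derivative for $x>0$.

Let $t=0$, and rotate so that $A=\mathrm{diag}(a_1,\dots,a_p)$. Suppose that $a_1>a_2$. The direction $V=AU/\|AU\|$ has the angular Gaussian density $|A|^{-1}\|A^{-1}v\|^{-p}$ with respect to the uniform law $\omega$ on the sphere (see Tyler (1987)). Given $R=r$, we have $D=D_V$, where $D_v=r/\|A^{-1}v\|$. Therefore
$$E\{D\psi(D)(V_1^2-V_2^2)\mid R=r\}=|A|^{-1}r^{-p}\int D_v^{p+1}\psi(D_v)(v_1^2-v_2^2)\,\omega(dv).$$
If $v_1^2>v_2^2$, exchanging the first two coordinates strictly decreases $D_v$. Pairing each $v$ with its image under this exchange shows that the integral is positive. This contradicts the second equation in (2.5). So all the $a_i$ are equal. ∎

**Proof of Theorem 2.5.** *Breakdown.* The argument follows Lopuhaä and Rousseeuw (1991). Let $q=[(n-p-1)/2]$, so that $nb_n=q+1/2$. Choose $a$ so large that the losses of the original points at $(0,aI)$ sum to less than $1/2$. This pair remains feasible after any $q$ replacements.

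Choose $c$ with $(q+1)\rho(c)>q+1/2$. At a feasible pair, at most $q$ points lie outside $\mathcal E(t,c^2C)$. The ellipsoid thus contains at least $n-2q\ge p+1$ original points, and hence one of finitely many nondegenerate simplices. The feasible pairs with $|C|\le a^p$ therefore lie in a compact set depending only on the original sample. This gives existence and resistance to $q$ replacements.

If $q+1$ points tend to infinity, no bounded sequence of pairs remains feasible. So the breakdown point is $(q+1)/n$.

*Part* (1). By (A.3), $d(F,G)<\eta$ implies
$$L_F(t,(1+\eta)C)-\eta\le L_G(t,C)\le L_F(t,C/(1+\eta))+\eta.$$
Hence $L_{G_n}\to L_F$ uniformly on compact sets, and $(0,aC_F)$ is eventually feasible for each $a>1$. By Lemma A.3, solutions exist for large $n$ and stay in a compact set. Every limit point is feasible at $F$ and has determinant at most $|C_F|$. It equals $T(F)$ by Theorem 2.4. The empirical distributions converge to $F$ in $d$ almost surely, by the Glivenko–Cantelli property.

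*Parts* (2) *and* (3). Scale so that $C_F=I$, and write $C=e^{2\sigma}e^{2H}$ with $H$ symmetric of trace zero. The equations (2.5) are equivalent to
$$(\partial_tL,\ \partial_HL,\ L)=(0,0,b).$$

The Jacobian of this system at $T(F)$ is block diagonal. Indeed, $\partial_tL_F$ and $\partial_HL_F$ vanish at $t=0$, $H=0$ for every $\sigma$, and $L_F$ is even in $t$. We check the three blocks.

The scale block is $\partial_\sigma L_F=-ER\psi(R)<0$.

The location block is $p^{-1}E\Delta\rho(R)\,I$. It is positive definite for (2.2), because there $\Delta\rho>0$. For (2.4) the same follows from (A.6) applied to small $t$.

For the shape block, use
$$\log\|e^{-sH}U\|=-s\,U'HU+s^2\{U'H^2U-(U'HU)^2\}+O(|s|^3),$$
together with $E\,U'H^2U=\operatorname{tr}H^2/p$ and $E(U'HU)^2=2\operatorname{tr}H^2/\{p(p+2)\}$. The second derivative in a direction $H\ne0$ is then
$$\frac{2\operatorname{tr}H^2}{p(p+2)}\,E\{R^2\psi'(R)+(p+1)R\psi(R)\}.$$
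It is positive because $(r^{p+1}\psi)'>0$ for both losses. So the Jacobian is nonsingular.

Both losses have the form $\tilde\rho(r^2)$, with $\tilde\rho$ smooth and with $(1+x)\tilde\rho'(x)$ and $(1+x)^2\tilde\rho''(x)$ bounded. Thus $\rho(D)$ and its first two parameter derivatives are bounded on compact parameter sets, uniformly in the observation. By the uniform law of large numbers, the sample equations and their Jacobians converge uniformly on such sets, almost surely.

By Lemma A.3 and the uniqueness of the root in Theorem 2.4, all sample roots with $|C|\le K$ eventually lie in any given ball about $T(F)$. On a small enough ball the sample Jacobian is uniformly close to a fixed nonsingular matrix, so the sample map is one-to-one there. Since $T_n$ is a root, (3) follows. A Taylor expansion, the central limit theorem and $b_n=1/2+O(1/n)$ give (2). ∎

**Proof of Theorem 3.1.** Part (1) holds because $Q_n$ is unchanged when both estimates are transformed by the same affine map.

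For every sample, the location of $T_n^*$ is within Mahalanobis distance $\delta_n$ of $t_n$, and its scatter matrix lies between $e^{-\delta_n}C_n$ and $e^{\delta_n}C_n$. Parts (2) and (3) therefore follow from Theorem 2.5.

With finite fourth moments, Theorem 2.5(2) and the central limit theorem show that $T_n$ and $(\bar X,S_n^*)$ are both within $O_p(n^{-1/2})$ of $T(F)$. So $Q_n=O_p(n^{-1/2})$, which proves (4). ∎
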